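# Four Coordinates of the Pathwise Expected Signature Determine a Scalar Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pathwise expected signature records the expected signature of a process as a function of time. Its guarantees in distribution regression use all of its levels, yet in practice it is cut at level two or three. We ask whether such a truncation can identify a diffusion whose coefficients are unknown functions. We prove that four coordinates, of level at most three, determine the drift and the volatility of a scalar diffusion with Lipschitz coefficients and positive volatility, started from a single point. The same holds for its mean, variance, skewness and kurtosis as functions of time. An arbitrarily short time window suffices, and none of the four coordinates can be omitted. If the coordinates are known to precision $\delta$, the coefficients are determined to precision $1/\log(1/\delta)$, and this order is optimal. In dimension two no finite level suffices.

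## 1 INTRODUCTION

In distribution regression on sequential data, a label is attached to a group of paths. Often the paths are independent runs of one stochastic system, and the label is a property of its dynamics. Lemercier et al. (2021) represent such a group by its *pathwise expected signature* $\Phi$, the curve traced by the expected signature as the observation window grows. Their method, SES, is a linear regression on the signature of this curve.

The universality theorem for SES uses every level of $\Phi$. The accompanying experiments, one of which estimates a drift parameter, keep two or three levels. At a fixed time a truncated expected signature is a finite list of numbers, so it is suited to parametric models. A truncated *pathwise* expected signature is a finite list of functions. This raises the question of whether its dependence on time can replace all the discarded levels.

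We show that for scalar diffusions it can. Four coordinates of $\Phi$ determine both coefficients (Sec. 3.1), with a modulus of stability that we identify up to constants (Sec. 3.2). Consequently a fixed truncation of $\Phi$ makes SES universal on a nonparametric family of laws (Sec. 3.3). Examples show that each of the four coordinates is needed, and that the result fails in higher dimensions and for processes with jumps (Sec. 5).

### 1.1 Problem definition

Consider the equation
$$dX_t=b(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t,\qquad X_0=0, \tag{1}$$
with generator $L=a\,\partial_x^2+b\,\partial_x$. Starting at $0$ is a normalization, because signatures only see increments. Define
$$m_k(t)=\mathbb E[X_t^k],\qquad m_*(t)=\mathbb E\int_0^tX_s(X_t-X_s)\,ds .$$
Throughout, $I$ is either of the index sets
$$\{1,2,3,*\}\qquad\text{or}\qquad\{1,2,3,4\}.$$
The problem is to determine the functions $a$ and $b$ from the four curves $(m_k)_{k\in I}$ on an interval $[0,T]$. Objects belonging to a second diffusion carry a tilde.

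## 2 THEORETICAL BACKGROUND

### 2.1 Diffusions and their intrinsic distance

Let $a>0$ and $b$ be locally Lipschitz on an open interval $J\ni0$. By a *diffusion* we mean a continuous process that solves (1) until it leaves $J$, and for which $\sup_{t\le T}|X_t|$ has moments of all orders.

The *Lamperti coordinate* is $y(x)=\int_0^xa^{-1/2}$, and we write $x=h(y)$ for its inverse. In this coordinate
$$L=\partial_y^2+\beta\,\partial_y,\qquad \beta=(b-a'/2)/\sqrt a .$$
Let $r(X)$ be the largest $r\le\infty$ with $(-r,r)\subset y(J)$, and put $J_r=h((-r,r))$.

**Definition 2.1.** A diffusion is *complete* if $r(X)=\infty$ and it never leaves $J$. For $M\ge2$, the class $\mathcal K_M$ consists of the diffusions on $J=\mathbb R$ whose coefficients are $M$-Lipschitz and satisfy $1/M\le a\le M$ and $|b|\le M$.

If $b$ and $\sqrt a>0$ are globally Lipschitz on $\mathbb R$, then $X$ is complete. So are geometric Brownian motion and the exponential of an Ornstein–Uhlenbeck process, after a translation. The last example is the volatility model of Lemercier et al. (2021) at Hurst index $1/2$.

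### 2.2 The pathwise expected signature

Give time the letter $0$ and space the letter $1$. For a word $w$, let $\Phi^w(t)$ be the expectation of the corresponding iterated Stratonovich integral of $s\mapsto(s,X_s)$ over $[0,t]$. We write $\Phi^{\le n}$ for the curve formed by the words of length at most $n$. Then
$$\Phi^0(t)=t,\qquad \Phi^{1\cdots1}=m_k/k!\quad(k\text{ letters}),\qquad \Phi^{101}=m_* .$$
Thus our first index set is read from $\Phi^{\le3}$. The second is read from $\Phi^{\le4}$ without using the letter $0$.

### 2.3 Local uniqueness for the Laplace transform

We use the following result (Simon, 1999, Thm. A.2.2).

**Theorem 2.1.** *Let $F\in L^1(0,\rho)$. If $\int_0^\rho e^{-\kappa s}F(s)\,ds=O(e^{-(\rho-\epsilon)\kappa})$ as $\kappa\to+\infty$ for every $\epsilon>0$, then $F=0$ almost everywhere.*

## 3 MAIN RESULTS

### 3.1 Four curves determine the coefficients

The first theorem also says where the information is stored. The coefficients at intrinsic distance $\rho$ from the starting point appear in the curves at order $e^{-\rho^2/4t}$.

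**Theorem 3.1.** *Let $X,\tilde X$ be diffusions and let $0<r\le\min(r(X),r(\tilde X))$. The following are equivalent.*

1. *$J_r=\tilde J_r$, and $(a,b)=(\tilde a,\tilde b)$ on this interval.*
2. *For every $k\in I$ and $0<\rho<r$, $\;m_k(t)-\tilde m_k(t)=O(e^{-\rho^2/4t})$ as $t\downarrow0$.*

*In particular, two complete diffusions whose four curves agree on some interval $[0,\epsilon]$ have the same law.*

The proof is in Appendices A.1–A.4. Its idea explains the number four. After a Laplace transform, the differences $m_k-\tilde m_k$ become measurements of a wave leaving the origin at unit speed in the coordinate $y$. At wave time $s$ there are two fronts, $y=\pm s$. Each meets one new value of $a-\tilde a$ and one of $b-\tilde b$. The four curves give an invertible linear system for these four values, up to integrals over the region already crossed.

This Volterra system is singular at $s=0$, where the fronts meet, so Gronwall's inequality alone does not give uniqueness. We compute its singular part and invert it explicitly.

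**Remark.** For a martingale, $m_1=m_*=0$. Hence the term structures of the second and third moments determine a complete time-homogeneous local volatility model.

### 3.2 The optimal modulus of stability

Fix $M\ge2$, $T>0$ and $\ell\ge2$. Let $\omega(\delta)$ be the supremum of
$$\sup_{|x|\le\ell}\big(|a(x)-\tilde a(x)|+|b(x)-\tilde b(x)|\big)$$
over all $X,\tilde X\in\mathcal K_M$ with $\max_{k\in I}\sup_{t\le T}|m_k(t)-\tilde m_k(t)|\le\delta$.

**Theorem 3.2.** *There are $c,C>0$, depending only on $M,T,\ell$, such that for all small $\delta$*
$$\frac{c}{\log(1/\delta)}\le\omega(\delta)\le\frac{C}{\log(1/\delta)} .$$

The two bounds are proved in Appendices A.5 and A.6.

**Remark.** For a group of $N$ independent paths, Itô's formula and Doob's inequality show that the empirical curves have uniform error $O_{\mathbb P}(N^{-1/2})$. A best fit to them within $\mathcal K_M$ therefore recovers the coefficients on $[-\ell,\ell]$ with error $O_{\mathbb P}(1/\log N)$. The lower bound in Thm. 3.2 concerns worst-case errors in the four curves. It does not restrict estimators that see the individual paths.

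### 3.3 Regression with a fixed truncation

Give $\mathcal K_M$ the topology of locally uniform convergence of the coefficients. Write $S^{\le m}$ for the signature over $[0,T]$ truncated at level $m$.

**Corollary 3.3.** *Let $F:\mathcal K_M\to\mathbb R$ be continuous and let $\epsilon>0$. There are a level $m$ and a linear functional $\mathcal L$ such that*
$$\big|F(X)-\mathcal L\big(S^{\le m}(\Phi^{\le3})\big)\big|<\epsilon\qquad\text{for all }X\in\mathcal K_M .$$
*This is false with $\Phi^{\le2}$ in place of $\Phi^{\le3}$.*

*Proof.* The class $\mathcal K_M$ is compact by the Arzelà–Ascoli theorem. Consider the functions $X\mapsto\int_0^Tt^j\,dm_k(t)$ for $j\ge0$ and $k\in\{1,2,3,*\}$. They are continuous, by integration by parts and the continuous dependence of (1) on its coefficients. They determine the four curves, so they separate points by Thm. 3.1.

Since $\Phi^0(t)=t$, each is a multiple of a coordinate of the signature of $\Phi^{\le3}$. By the shuffle identity, polynomials in them are linear functionals of that signature. The Stone–Weierstrass theorem gives the first claim. The curve $\Phi^{\le2}$ is determined by $m_1$ and $m_2$, so the second claim follows from Sec. 5.1. ∎

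## 4 RELATED WORK

**Expected signatures.** The characterizations of a law by its expected signature (Chevyrev and Lyons, 2016; Chevyrev and Oberhauser, 2022) and the universality theorem of Lemercier et al. (2021) use all levels. Papavasiliou and Ladroue (2011) match finitely many coordinates to estimate finitely many parameters. Lucchese et al. (2025) study the estimation of expected signatures, including within SES. We know of no earlier result in which a fixed truncation identifies both coefficients of a diffusion nonparametrically.

**Inverse problems for diffusions.** The closest result is that of Cristofol and Roques (2017). They determine piecewise analytic coefficients from the first two moment curves, observed for all starting points in an interval, or observed together with their derivatives in the starting point. Thm. 3.1 needs one starting point and no analyticity. In this setting two moments are insufficient, and so are three. Our method also removes the analyticity assumption from their theorem on $\mathcal K_M$ (Appendix A.4). Other work uses entire marginal laws (Ekström et al., 2013; Guan et al., 2024) or exit-time distributions (Bal and Chou, 2004).

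**Borrowed techniques.** The form of Thm. 3.1 follows the local Borg–Marchenko theorem of Simon (1999), as does the idea of writing a resolvent expansion as a Laplace transform. His datum is a Weyl function. Ours are spatial averages that mix both sides of the starting point, so his theorem does not apply directly. Volterra equations along a wave front are classical in hyperbolic inverse problems (Romanov, 1987). Logarithmic rates are familiar from the Hausdorff moment problem (Talenti, 1987) and from Mandache (2001). The use of the Borsuk–Ulam theorem for lower bounds comes from the theory of widths (DeVore et al., 1989).

## 5 EXAMPLES

### 5.1 No curve can be omitted

Let $\varphi\ne0$ be smooth, supported in $(1,2)$ and small in $C^3$. Put $\bar\varphi(x)=\varphi(|x|)$ and $B=\sqrt2\,W$. Every diffusion below lies in $\mathcal K_2$ and has smooth coefficients equal to $(1,0)$ outside a compact set. In each pair the coefficients differ, and hence so do the laws.

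**Without $m_4$ or $m_*$.** Take $a=1-x^2\bar\varphi$ and $b=x\bar\varphi$. Then $X$ is symmetric and $Lx^2=2$. So $X$ and $B$ share $m_1,m_2,m_3$ at all times.

**Without $m_3$.** Take $a=1+\varphi$ and $b=0$. Then $X$ and $-X$ share $m_1=0$, $m_2$, $m_4$ and $m_*$.

**Without $m_1$.** Put $g=x+\varphi$. On $[1,2]$, define $(a,b)$ by the linear equations $Lx^3=6g$ and $Lg=0$. At $\varphi=0$ this system has determinant $6x$ and solution $(1,0)$, so it is solvable with $a>0$ for small $\varphi$. Both equations then hold on $\mathbb R$, and $m_3'=6\,\mathbb E g(X_t)=0$. So $X$ and $-X$ share $m_2,m_3,m_4,m_*$.

**Without $m_2$.** The choice $a=1+\bar\varphi$, $b=0$ gives $m_1=m_3=m_*=0$, as for $B$. For the other index set, put $g=x^2+\bar\varphi$ and solve $Lx^4=12g$, $Lg=2$ on $1\le|x|\le2$. The determinant at $\varphi=0$ is $16x^3$. The resulting diffusion is symmetric and has $m_4=12t^2$, as $B$ does.

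### 5.2 Diffusions in the plane

Fix $n$. Let $dX=b(X)\,dt+dW$ in $\mathbb R^2$ with $X_0=0$. Choose $b$ smooth, compactly supported, and equivariant under the rotation by $2\pi/(n+1)$ but not under all rotations.

The rotation by $\theta$ acts on tensors of level at most $n$ with eigenvalues $e^{ij\theta}$, $|j|\le n$. A tensor fixed by the rotation by $2\pi/(n+1)$ is therefore fixed by every rotation. Hence all rotated copies of $X$ have the same $\Phi^{\le n}$, although their laws are not all equal.

### 5.3 Processes with jumps

A scalar Lévy process with bounded jumps and cumulants $c_k$ has
$$\Phi(t)=\exp\Big(te_0+t\sum_{k\ge1}c_k\,e_1^{\otimes k}/k!\Big)$$
(Friz and Shekhar, 2017). Level $n$ sees only $c_1,\dots,c_n$, which do not determine the jump measure.

## 6 CONCLUSION

For complete scalar diffusions, the time dependence of four coordinates carries all the information in the pathwise expected signature. The cost of truncation is logarithmic stability. Two cases are not settled here. If a boundary lies at finite intrinsic distance, Thm. 3.1 determines the coefficients only up to that distance on either side. The proof also uses the Markov property, so it does not cover fractional volatility models.

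## A PROOFS

Unless stated otherwise, $\kappa$ is a sufficiently large real number. The constants $c,C>0$ may change from line to line.

### A.1 A calculus of Laplace transforms

A *symbol* is a function of the form
$$\sigma(\kappa,y)=[\sigma](y)+\int_0^\infty e^{-\kappa s}K(s,y)\,ds .$$
We call $[\sigma]$ its *front* and $K$ its *kernel*. Both need only be measurable. For an integer $j\ge0$, write $\sigma\in\mathcal S_j$ if
$$|[\sigma](y)|\le C|y|^je^{C|y|},\qquad |K(s,y)|\le C(s+|y|)^{\max(j-1,0)}e^{C(s+|y|)} .$$

Bounded functions of $y$ lie in $\mathcal S_0$, while $y$ and $\kappa^{-1}$ lie in $\mathcal S_1$. We have $\mathcal S_{j+1}\subset\mathcal S_j$, and the convolution theorem gives $\mathcal S_i\mathcal S_j\subset\mathcal S_{i+j}$ and $[\sigma_1\sigma_2]=[\sigma_1][\sigma_2]$. The classes are unchanged by a bi-Lipschitz change of $y$ that fixes $0$.

Define
$$\mathcal A_+u(y)=\frac12\int e^{-\kappa|y-\eta|}u(\eta)\,d\eta,\qquad \mathcal A_-u(y)=\frac12\int \operatorname{sgn}(y-\eta)\,e^{-\kappa|y-\eta|}u(\eta)\,d\eta,$$
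and $\mathcal B_\pm u=e^{\kappa|y|}\mathcal A_\pm(e^{-\kappa|\cdot|}u)$. All operator inverses in A.1 and A.2 are Neumann series.

**Lemma A.1.** *Let $\mathcal T$ be one of these four operators, let $\beta$ be bounded, and let $\sigma\in\mathcal S_j$. Then*
$$\mathcal T\sigma\in\mathcal S_{j+1},\qquad (1-\mathcal T\beta)^{-1}\sigma\in\sigma+\mathcal S_{j+1},$$
*with constants depending only on $j$, $\|\beta\|_\infty$ and the constant of $\sigma$. Moreover*
$$[\mathcal A_\pm\sigma]=0,\qquad [\mathcal B_-\sigma](y)=\frac12\int_0^y[\sigma],\qquad [\mathcal B_+\sigma]=\operatorname{sgn}(y)\,[\mathcal B_-\sigma].$$

*Proof.* The exponential factor in $\mathcal T$ is $e^{-\kappa d(\eta)}$. For $\mathcal A_\pm$ we have $d(\eta)=|y-\eta|$. For $\mathcal B_\pm$ we have $d(\eta)=|y-\eta|+|\eta|-|y|$, which is twice the distance from $\eta$ to the segment joining $0$ and $y$. Integrating $[\sigma]$ over $\{d=0\}$ gives the stated fronts. The kernel of $\mathcal T\sigma$ is bounded by
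$$\frac12\sum_{d(\eta)=s}|[\sigma](\eta)|+\frac12\int_{d(\eta)\le s}|K(s-d(\eta),\eta)|\,d\eta. \tag{2}$$
The sum has two terms. Whenever $d(\eta)\le s$ we have
$$|\eta|\le s-d(\eta)+|\eta|\le s+|y|.$$
This proves $\mathcal T\sigma\in\mathcal S_{j+1}$.

Let $C_0$ be the constant of $\sigma$ as an element of $\mathcal S_0$, and let $\mu\ge C_0$. Measure the pair (front, kernel) in the supremum norm relative to the weights
$$\big(e^{C_0|y|},\ \mu e^{\mu s+C_0(s+|y|)}\big)\ \text{ for }\mathcal A_\pm,\qquad \big(e^{\mu|y|},\ \mu e^{\mu(s+|y|)}\big)\ \text{ for }\mathcal B_\pm .$$
Consider a symbol of norm one. The sum in (2) contributes at most $1/\mu$. So does the integral, because its integrand gains a factor $e^{-\mu|y-\eta|}$. The new front has norm at most $1/(2\mu)$. Thus $\|\mathcal T\|\le2/\mu$.

For $\mu>4\|\beta\|_\infty$ the Neumann series therefore converges to some $u\in\mathcal S_0$. Repeated use of $u=\sigma+\mathcal T\beta u$ gives $u\in\mathcal S_j$, and then $u-\sigma\in\mathcal S_{j+1}$. ∎

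### A.2 The resolvent

In A.2 and A.3 we assume that $X,\tilde X\in\mathcal K_M$ and $a(0)=\tilde a(0)=1$. Constants are uniform over such pairs. We regard functions of $x$ as functions of $y$ through $x=h(y)$. A prime on a function of space means $\partial_x$. The function $\beta$ is bounded, $x-y\in\mathcal S_2$, and every power of $a$ lies in $1+\mathcal S_1$.

On functions that are $O((1+|y|)^i)$, the operators $\mathcal A_\pm$ have norm at most $1/(\kappa-i)$. They satisfy
$$\partial_y\mathcal A_+=-\kappa\mathcal A_-,\qquad \partial_y\mathcal A_-=1-\kappa\mathcal A_+ . \tag{3}$$
Hence, for continuous $g$ of polynomial growth,
$$Rg:=\kappa^{-1}\mathcal A_+(1+\beta\mathcal A_-)^{-1}g \tag{4}$$
solves $(\kappa^2-L)Rg=g$. By this equation $Rg$ is $C^2$ in $x$, and it has polynomial growth together with two derivatives. Itô's formula identifies any such solution with $\mathbb E_x\int_0^\infty e^{-\kappa^2t}g(X_t)\,dt$. In particular,
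$$R-\tilde R=R\,\mathcal E\tilde R,\qquad\text{where }\mathcal E=L-\tilde L. \tag{5}$$

**Lemma A.2.**

*(a) There are symbols $P\in1+\mathcal S_1$ and $Q\in y(|y|+\kappa^{-1})+\mathcal S_3$ such that*
$$2\kappa\,Rg(0)=\int e^{-\kappa|y|}Pg\,dy,\qquad 8\kappa^2R(xRg)(0)=\int e^{-\kappa|y|}Qg\,dy .$$
*Their fronts are $p(y)=\exp(\frac12\int_0^y\beta)$ and $q(y)=2\operatorname{sgn}(y)\,p(y)\int_0^yh$.*

*(b) Let $g$, which may depend on $\kappa$, be locally Lipschitz with a derivative of polynomial growth. Suppose $\partial_yg\in\mathcal S_j$, and put $u=Rg$. Then $\kappa u'$, $u''$ and $Lu$ lie in $\mathcal S_{j+1}$ and have zero front. Modulo $\mathcal S_{j+2}$,*
$$\kappa u'\equiv\mathcal A_+\partial_yg,\qquad u''\equiv Lu\equiv-\mathcal A_-\partial_yg .$$

*Proof.* (a) The operator $\mathcal A_+$ is symmetric and $\mathcal A_-$ is antisymmetric. Transposing (4) term by term gives the two formulas with
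$$P=(1-\mathcal B_-\beta)^{-1}1,\qquad Q=4(1-\mathcal B_-\beta)^{-1}\mathcal B_+(xP).$$
Direct integration gives $4\mathcal B_+y=y(|y|+\kappa^{-1})$, and $xP\in y+\mathcal S_2$. Lemma A.1 now gives the expansions, together with the equations
$$p=1+\frac12\int_0^y\beta p,\qquad q=2\operatorname{sgn}(y)\int_0^yhp+\frac12\int_0^y\beta q .$$
Their solutions are as stated.

(b) Put $z=\kappa\,\partial_yu$. By (3) and (4), and because $\mathcal A_+$ commutes with $\partial_y$,
$$z=(1+\mathcal A_-\beta)^{-1}\mathcal A_+\partial_yg .$$
Differentiating $z=\mathcal A_+\partial_yg-\mathcal A_-(\beta z)$ gives
$$Lu=\kappa^{-1}(\partial_yz+\beta z)=-\mathcal A_-\partial_yg+\mathcal A_+(\beta z).$$
Now apply Lemma A.1, using $\kappa u'=a^{-1/2}z$ and $u''=(Lu-bu')/a$. ∎

### A.3 A singular Volterra system

Let $D_k=m_k-\tilde m_k$ and $\check D_k(\kappa)=\int_0^\infty e^{-\kappa^2t}D_k(t)\,dt$. In the Lamperti coordinate of $X$, write
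$$a-\tilde a=|y|\,\alpha(y),\qquad b-\tilde b=\gamma(y).$$
The unknown is
$$v(s)=\big(\alpha(s),\alpha(-s),\gamma(s),\gamma(-s)\big),\qquad s>0.$$
Since $a(0)=\tilde a(0)$, we have $|v|\le C$ and $s|\partial_sv|\le C(1+s)$. Put $\alpha_e(s)=\alpha(s)+\alpha(-s)$ and $\alpha_o(s)=\alpha(s)-\alpha(-s)$, and define $\gamma_e,\gamma_o$ in the same way.

Let $\xi_\pm=h(\pm s)/s$ and $\zeta_\pm=2s^{-2}\int_0^{\pm s}h$. Define a matrix $\Gamma(s)$ by
$$(\Gamma v)_k=\sum_\pm p(\pm s)\Big(k(k-1)\xi_\pm^{k-2}\alpha(\pm s)+k\,\xi_\pm^{k-1}\gamma(\pm s)\Big),\qquad 1\le k\le4,$$
$$(\Gamma v)_*=p(s)\,\zeta_+\gamma(s)-p(-s)\,\zeta_-\gamma(-s).$$
Define an operator $\mathcal H$ by $(\mathcal Hv)_1=(\mathcal Hv)_2=0$ and
$$(\mathcal Hv)_3=\frac6{s^2}\int_0^s(s-u)\gamma_e\,du,\qquad (\mathcal Hv)_4=\frac{24}{s^3}\int_0^s(s-u)u\,(\alpha_e+\gamma_o)\,du,\qquad (\mathcal Hv)_*=\frac1{s^2}\int_0^su\gamma_o\,du .$$
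We keep only the rows indexed by $I$ and put $f^1=\Gamma v+\mathcal Hv$. These explicit formulas show that
$$|f^1(s)|+s\,|\partial_sf^1(s)|\le Ce^{Cs}. \tag{6}$$

**Proposition A.3.** *We have*
$$2\kappa^3\check D_k=\int_0^\infty e^{-\kappa s}s^{k-1}f_k(s)\,ds\quad(1\le k\le4),\qquad 8\kappa^4\check D_*=\int_0^\infty e^{-\kappa s}s^2f_*(s)\,ds, \tag{7}$$
*where $f=(f_k)_{k\in I}$ satisfies*
$$|f(s)-f^1(s)|\le Ce^{Cs}\int_0^s|v| . \tag{8}$$

*Proof.* Put
$$U_k=\kappa^2\tilde Rx^k=x^k+\tilde R\tilde Lx^k,\qquad V=\tilde R(\kappa x\tilde R\tilde b).$$
The transform of $m_k$ is $Rx^k(0)$. By (5) and Lemma A.2(a),
$$2\kappa^3\check D_k=\int e^{-\kappa|y|}P\,\mathcal EU_k\,dy . \tag{9}$$

Next, $m_*(t)=\iint_{0<s<u<t}\mathbb E[X_s\,b(X_u)]\,ds\,du$. By the Markov property its transform is $\kappa^{-2}R(xRb)(0)$. Since $Rb-\tilde R\tilde b=\kappa^2(R-\tilde R)x=R\mathcal EU_1$, we get
$$\kappa^2\check D_*=R(xR\mathcal EU_1)(0)+\kappa^{-1}R\mathcal EV(0),$$
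and therefore
$$8\kappa^4\check D_*=\int e^{-\kappa|y|}\big(Q\,\mathcal EU_1+4P\,\mathcal EV\big)\,dy . \tag{10}$$

We apply Lemma A.2(b) to $\tilde L$. The coordinates $y$ and $\tilde y$ define the same classes, and $\tilde y-y\in\mathcal S_2$. The derivative of $\tilde Lx^k$ lies in $\mathcal S_0$ for $k=1,2$, in $6+\mathcal S_1$ for $k=3$, and in $24y+\mathcal S_2$ for $k=4$. Also
$$(\kappa x\tilde R\tilde b)'=\kappa^{-1}(\tilde b+\tilde L\tilde R\tilde b)+x\,\kappa(\tilde R\tilde b)'\in\mathcal S_1 .$$
Using $\mathcal A_+1=\kappa^{-1}$, $\mathcal A_-1=0$, $\mathcal A_+y=y\kappa^{-1}$ and $\mathcal A_-y=-\kappa^{-2}$, we obtain the following table.

| Function | First derivative | Second derivative |
|---|---|---|
| $U_1$ | $1+\mathcal S_2$ | $\mathcal S_1$ |
| $U_2$ | $2y+\mathcal S_2$ | $2+\mathcal S_1$ |
| $U_3$ | $3y^2+6\kappa^{-2}+\mathcal S_3$ | $6y+\mathcal S_2$ |
| $U_4$ | $4y^3+24y\kappa^{-2}+\mathcal S_4$ | $12y^2+24\kappa^{-2}+\mathcal S_3$ |
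| $V$ | $\mathcal S_3$ | $\mathcal S_2$ |

The fronts of $U_k'$ and $U_k''$ are exactly $(x^k)'$ and $(x^k)''$. Those of $V'$ and $V''$ vanish.

Now $\mathcal EU=|y|U''\alpha+U'\gamma$. So the integrands in (9) and (10) have the form $e^{-\kappa|y|}(\sigma_1\alpha+\sigma_2\gamma)$ with symbols $\sigma_1,\sigma_2$. Put $j=k-1$ in (9) and $j=2$ in (10). By the table, each $\sigma_i$ is a homogeneous polynomial of degree $j$ in $y,|y|,\kappa^{-1}$, possibly zero, plus a remainder in $\mathcal S_{j+1}$.

For a symbol $\sigma$ with kernel $K$ and a bounded function $\phi$, the integral $\int e^{-\kappa|y|}\sigma\phi\,dy$ is the Laplace transform of
$$s\mapsto\sum_\pm[\sigma](\pm s)\,\phi(\pm s)+\int_{-s}^sK(s-|y|,y)\,\phi(y)\,dy .$$
The fronts contribute $s^j\Gamma v$. The kernels of the polynomial parts contribute $s^j\mathcal Hv$, since $\kappa^{-1}$ and $\kappa^{-2}$ have kernels $1$ and $s$. The kernels of the remainders contribute at most $Cs^je^{Cs}\int_0^s|v|$. ∎

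**Lemma A.4.** *Let $r<\infty$ and $w(s)=\epsilon_1+\epsilon_2s^{-1/2}$, with $\epsilon_1>0$ and $\epsilon_2\ge0$. Suppose that*
$$|f^1(s)|\le w(s)+C_1\int_0^s|v|\qquad\text{for almost every }s\in(0,r).$$
*Then $|v|\le Cw$ on $(0,r]$, where $C$ depends only on $M,r,C_1$.*

*Proof.* We first invert the singular part. As $s\to0$ we have $\Gamma(s)=\Gamma(0)+O(s)$. The rows $1,2,3,4,*$ of $\Gamma(0)v$ are
$$\gamma_e,\qquad 2\alpha_e+2\gamma_o,\qquad 6\alpha_o+3\gamma_e,\qquad 12\alpha_e+4\gamma_o,\qquad \gamma_o .$$
Put $f^0=\Gamma(0)v+\mathcal Hv$. Rows 1 and 3 of $f^0$ give $\gamma_e$ and then $\alpha_o$.

If $4\in I$, then $(\mathcal Hv)_4=12s^{-3}\int_0^s(s-u)uf^0_2\,du$. So rows 2 and 4 give $\alpha_e$ and $\gamma_o$.

If $*\in I$, then $s^2f^0_*=\partial_s\big(s\int_0^su\gamma_o\,du\big)$. Hence
$$\gamma_o=f_*^0-s^{-3}\int_0^su^2f^0_*\,du,$$
and row 2 gives $\alpha_e$. In both cases
$$|v(s)|\le C|f^0(s)|+\frac Cs\int_0^s|f^0| . \tag{11}$$

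Let $\Theta=\sup_{0<s\le s_0}|v|/w$, which is finite. Since $\int_0^sw\le2sw(s)$, the hypothesis gives $|f^0|\le(1+Cs_0\Theta)w$ on $(0,s_0]$. Then (11) gives $\Theta\le C(1+Cs_0\Theta)$. For a small enough $s_0$ this yields $\Theta\le C$.

Next, $\Gamma(s)$ is invertible for every $s>0$. We have $p>0$, and $\xi_+,-\xi_-,\zeta_+,\zeta_-$ all lie in $[M^{-1/2},M^{1/2}]$. Up to nonzero row and column factors, rows 1–4 form the confluent Vandermonde matrix of the distinct nodes $\xi_\pm$. For the other index set, rows 1 and $*$ determine $\gamma(\pm s)$, and rows 2 and 3 then determine $\alpha(\pm s)$. For $s\le r$ all these parameters stay in a compact set on which the determinant does not vanish, so $\Gamma(s)^{-1}$ is uniformly bounded.

On $[s_0,r]$ we have $|\mathcal Hv|\le C\int_0^s|v|$, and hence $|v|\le Cw+C\int_0^s|v|$. Gronwall's inequality finishes the proof. ∎

### A.4 Proof of Theorem 3.1

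Fix $0<\rho<\rho'<r$. Extend the coefficients of $X$ from $\overline{J_{\rho'}}$ to $\mathbb R$ by their endpoint values. Let $X^\circ$ be the resulting diffusion, driven by the same Brownian motion. It lies in some $\mathcal K_M$ and agrees with $X$ until the exit time $\tau$ from $J_{\rho'}$.

Before $\tau$ we have $y(X_t)=\sqrt2\,W_t+O(t)$, so $\mathbb P(\tau\le t)=O(e^{-\rho'^2/4t})$. The moment assumption and Hölder's inequality give
$$m_k(t)-m_k^\circ(t)=O(e^{-\rho^2/4t}),\qquad k\in I.$$
The same applies to $\tilde X$. Under statement 1, $X^\circ$ and $\tilde X^\circ$ have the same law, and statement 2 follows.

Conversely, assume statement 2 and replace $X,\tilde X$ by $X^\circ,\tilde X^\circ$. Then $D_k(t)=O(e^{-\rho^2/4t})$ near $0$, and $D_k$ grows at most polynomially. Since $m_2'(0)=2a(0)$, we have $a(0)=\tilde a(0)$. A common rescaling of space, which preserves intrinsic distances, makes this value $1$.

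From $(\kappa^2-1)t+\rho^2/4t\ge\rho(\kappa-1)$ we get $\check D_k=O(e^{-\rho\kappa})$. By (6) and (8), $|f(s)|\le Ce^{Cs}$. So (7) and Thm. 2.1 give $f=0$ almost everywhere on $(0,\rho)$.

By (8), Lemma A.4 applies with $\epsilon_2=0$ and every $\epsilon_1>0$. Thus $v=0$ on $(0,\rho]$, and the modified coefficients agree on $J_\rho$. The two Lamperti coordinates then agree there, so $J_\rho=\tilde J_\rho$. Neither pair of coefficients was modified on this interval. Letting $\rho\uparrow r$ gives statement 1. ∎

**Remark (an interval of starting points).** Let $X,\tilde X\in\mathcal K_M$ have the same first two moments for small $t$ and all starting points near $0$, as in Cristofol and Roques (2017). Normalize $a(0)=\tilde a(0)=1$ as above. For $k=1,2$, the function $(R-\tilde R)x^k$ is $O(e^{-c\kappa^2})$ near $0$, and its second derivative is bounded by a power of $\kappa$. By interpolation its first derivative at $0$ is also $O(e^{-c\kappa^2})$, with a smaller $c$.

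As in Lemma A.2(a), $2\partial_yRg(0)=\int e^{-\kappa|y|}P^\sharp g\,dy$, where $P^\sharp=(1-\mathcal B_-\beta)^{-1}\operatorname{sgn}\in\operatorname{sgn}+\mathcal S_1$ has front $\operatorname{sgn}(y)p(y)$. We thus obtain rows 1 and 2 twice, once with the sum and once with the difference of the two fronts. These rows have no $\mathcal H$ term, so $|v|\le C\int_0^s|v|$ on bounded intervals. Hence $v=0$, with no analyticity assumption.

### A.5 The upper bound in Theorem 3.2

Constants now depend on $M,T,\ell$.

**Normalization.** On $\mathcal K_M$ we have $m_2(t)=2a(0)t+O(t^{3/2})$. Taking $t=\delta^{2/3}$ gives $|a(0)-\tilde a(0)|\le C\delta^{1/3}$. Replace $L$ by $L/a(0)$ and $\tilde L$ by $\tilde L/\tilde a(0)$. The curves become $m_k(t/a(0))$ and $a(0)m_*(t/a(0))$, and likewise for $\tilde X$. The curves are uniformly Lipschitz in $t$, so the new ones differ by at most $C\delta^{1/3}$ on $[0,T/M]$. After renaming $M,T,\delta$, we may assume $a(0)=\tilde a(0)=1$.

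**Gaussian averages of $f$.** As functions of $\kappa^2$, the expressions $\kappa^{-1}e^{-\kappa s}$ and $e^{-\kappa s}$ are the Laplace transforms of $(\pi t)^{-1/2}e^{-s^2/4t}$ and $s(4\pi t^3)^{-1/2}e^{-s^2/4t}$. So (7) gives
$$D_k'(t)=\frac{\Lambda_k(t)}{2\sqrt{\pi t}},\qquad D_*''(t)=\frac{\Lambda_*(t)}{16\sqrt{\pi t^3}},\qquad \Lambda_k(t)=\int_0^\infty e^{-s^2/4t}s^{i_k}f_k(s)\,ds,$$
where $i_k=k-1$ and $i_*=3$.

Since $|f(s)|\le Ce^{Cs}$, the derivatives of $D_k'$ and $D_*''$ are $O(1/t)$ on $(0,T]$. Compare $D_k'$ and $D_*''$ with backward difference quotients of step $\Delta=t\delta^{1/3}/4$. This gives
$$|D_k'|\le 2\delta/\Delta+C\Delta/t,\qquad |D_*''|\le4\delta/\Delta^2+C\Delta/t.$$
Hence $|\Lambda_k(t)|\le C\delta^{1/3}t^{-1/2}$ for all $k\in I$.

Let $r=\ell\sqrt M$, so that $h([-r,r])\supset[-\ell,\ell]$, and let $\mu=r^2/4T$. For $0<s\le r$ and an integer $\nu\ge1$, take $t=s^2/(4\mu\nu)\le T$. Then
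$$\Big|\int_0^\infty e^{-\nu\mu u^2}u^{i_k}f_k(su)\,du\Big|\le C\sqrt\nu\,\delta^{1/3}s^{-5}. \tag{12}$$

**A concentrated combination of Gaussians.** For odd $n$, let $T_n$ be the Chebyshev polynomial and let $\Pi_n(z)=n\,(T_n(z)/nz)^4$ be the Jackson kernel. It is a polynomial of degree below $4n$. From $|T_n(z)|=|\sin(n\arcsin z)|$ we get
$$0\le\Pi_n(z)\le n\min(1,|nz|^{-4})\quad(|z|\le1),\qquad \Pi_n(z)\ge cn\quad(|z|\le1/n).$$
Let $\chi$ be the probability density on $(0,\infty)$ proportional to
$$u^{i_k}e^{-\mu u^2}\,\Pi_n\big(e^{-\mu u^2}-e^{-\mu}\big).$$
The quantity $|e^{-\mu u^2}-e^{-\mu}|$ is comparable to $\min(|u-1|,1)$. So the displayed function has integral at least $c$, and for each fixed $C'$,
$$\int\chi(u)\min(|u-1|,1)\,e^{C'u}\,du\le C/n. \tag{13}$$

The coefficients of $z\mapsto\Pi_n(z-e^{-\mu})$ have absolute sum at most $C^n$. Choose $n$ to be the largest odd integer below $c\log(1/\delta)$, with $c$ small. Then (12) gives
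$$\Big|\int\chi(u)f_k(su)\,du\Big|\le\delta^{1/4}s^{-5}.$$
The left side is also at most $C$, by (13). Since $\min(1,z)\le z^{1/10}$, it is at most $C\delta^{1/40}s^{-1/2}$.

**Conclusion.** By (6), (8) and the boundedness of $v$,
$$|f_k(su)-f_k^1(s)|\le C\min(|u-1|,1)\,e^{Cu}+C\int_0^s|v| .$$
Integrating against $\chi$ and using (13), we obtain
$$|f^1(s)|\le C/n+C\delta^{1/40}s^{-1/2}+C\int_0^s|v| .$$
Lemma A.4 gives $|v(s)|\le C/n$ for $1/n\le s\le r$, once $\delta$ is small. Hence $|a-\tilde a|+|b-\tilde b|\le C/n$ for $1/n\le|y|\le r$. The Lipschitz bounds extend this to $|y|<1/n$. ∎

### A.6 The lower bound in Theorem 3.2

Divide $[1,2]$ into $3n+1$ equal intervals. Let $\varphi_0,\dots,\varphi_{3n}$ be the tent functions of slopes $\pm1$ supported on them. For $\theta\in\mathbb R^{3n+1}$ with $\|\theta\|_\infty=1$, put
$$a_\theta(x)=1+\sum_i\theta_i\varphi_i(|x|),\qquad b=0.$$
These diffusions lie in $\mathcal K_2$, and $\|a_\theta-a_{-\theta}\|_\infty=1/(3n+1)$. They are symmetric martingales, so $m_1=m_3=m_*=0$. It remains to control $m_2$ and $m_4$.

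For complex $\kappa$, let $\psi$ solve $a_\theta\psi''=\kappa^2\psi$ with $\psi(x)=e^{-\kappa x}$ for $x\ge2$. For $\operatorname{Re}\kappa>0$ put
$$Z_0=-\psi'(0),\qquad Z_k=\kappa^5\int_0^\infty\frac{x^k\psi}{a_\theta}\,dx\quad(k=2,4).$$
The integral over $[2,\infty)$ is $e^{-2\kappa}$ times a polynomial of degree $k+1$ in $1/\kappa$. So $Z_0,Z_2,Z_4$ extend to entire functions. They are bounded by $Ce^{C|\kappa|}$, uniformly in $n$ and $\theta$, by Gronwall's inequality on $[0,2]$. Their Taylor coefficients at $0$ are real and continuous in $\theta$.

The function $u=Rx^k$ is even for $k=2,4$. Integrating $(\kappa^2u/a_\theta-u'')\psi$ over $(0,\infty)$ gives
$$Rx^k(0)=\frac{Z_k}{\kappa^5Z_0}. \tag{14}$$

Fix a large $\lambda_0\ge1$, independent of $n$. Let $\kappa=\sqrt\lambda$ with $\operatorname{Re}\lambda=\lambda_0$, so that $\operatorname{Re}\kappa\ge|\kappa|/\sqrt2$. On this line
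$$\operatorname{Re}\big(Z_0\overline{\psi(0)}\big)=\int_0^\infty\Big(|\psi'|^2+\lambda_0\frac{|\psi|^2}{a_\theta}\Big)dx\ge e^{-6|\kappa|}.$$
Thus $|Z_0|\ge ce^{-C|\kappa|}$ there. Identities (7) and (14) hold on the line by analytic continuation.

Map $\theta$ to the first $n$ Taylor coefficients of each of $Z_0,Z_2,Z_4$. This is a continuous map from a $3n$-dimensional sphere to $\mathbb R^{3n}$. By the Borsuk–Ulam theorem it takes the same value at some pair $\pm\theta$. Let $X,\tilde X$ be the corresponding diffusions. Schwarz's lemma on the disc of radius $n$ gives
$$|Z_k-\tilde Z_k|\le Ce^{Cn}(|\kappa|/n)^n,\qquad |\kappa|\le n,\quad k=0,2,4 .$$
Together with (14) and the lower bound on $Z_0$ and $\tilde Z_0$, this shows that $|\check D_k|\le Ce^{-n}$ on the part of the line where $|\kappa|\le\epsilon n$, for a small fixed $\epsilon>0$.

For the rest of the line, note that $v=0$ on $(0,1]$. Hence $f=0$ there, and (7) gives $|\check D_k|\le Ce^{-|\kappa|/\sqrt2}$. Laplace inversion along $\operatorname{Re}\lambda=\lambda_0$ now yields
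$$\sup_{t\le T}|D_k(t)|\le Ce^{-cn},\qquad k=2,4.$$
Thus $\omega(Ce^{-cn})\ge1/(3n+1)$ for every $n$. Since $\omega$ is nondecreasing, the lower bound follows. ∎
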